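# Sharp Conditions for Local Convergence of Inexact Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

An inexact quasi-Newton method solves its $k$-th linear system only to a relative residual $\theta_k$. The classical local theory keeps the $\theta_k$ below a constant less than one. We determine how much of this is needed.

Let $0\le\theta_k\le1$, and let the Jacobian be continuous, nonsingular at the solution, and Dini continuous there. Then least change secant methods are locally convergent if $\sum_{j<k}(1-\theta_j)$ grows at least like $\sqrt k$. When the $\theta_k$ are bounded away from zero, this condition is also necessary for each of the Broyden, PSB, DFP and BFGS updates: without it the iterates can be unbounded on a linear problem in two unknowns. For the whole class of bounded deterioration updates, $\sqrt k$ must be replaced by $k$.

We also replace Dini continuity by a series condition that couples smoothness to the forcing terms. It is exact for the Broyden and PSB updates when $1-\theta_k=c(k+1)^{-\nu}$ with $0<c<1$ and $0\le\nu<1$. Under the series condition, minimal residual inner iterations need only $\sum(1-\theta_k)=\infty$.

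## 1. Introduction

We seek a solution of

$$F(x)=0, \tag{1.1}$$

where $F$ maps an open set $\Omega\subset\mathbf R^n$ into $\mathbf R^n$ and satisfies

A.1: $F(x^*)=0$ for some $x^*\in\Omega$;

A.2: $F$ is differentiable in $\Omega$, and $F'$ is continuous at $x^*$;

A.3: $F'(x^*)$ is nonsingular.

We write $\|\cdot\|$ for a vector norm and for the matrix norm it induces. Fix a nonsingular matrix $B_*$, and put

$$\|y\|_*=\|B_*y\|,\qquad r^*=\|I-F'(x^*)B_*^{-1}\|.$$

Let $D\subset\Omega$ be a closed $\|\cdot\|_*$-ball about $x^*$ on which $\|F'(x)-F'(x^*)\|\le1$, and let

$$\omega(\delta)=\sup\{\|F'(x)-F'(x^*)\| : x\in D,\ \|x-x^*\|_*\le\delta\}.$$

The *Dini condition* is

$$\int_0^{1/2}\frac{\omega(\delta)}{\delta}\,d\delta<\infty. \tag{1.2}$$

We assume it only where we say so.

In the inexact quasi-Newton framework of Steihaug [14], one starts from $x_0$ and $B_0$ and performs the following for $k=0,1,\dots$

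> Choose any $s_k$ whose residual $r_k=B_ks_k+F(x_k)$ satisfies
> $$\|r_k\|\le\theta_k\|F(x_k)\|. \tag{1.3}$$
> Set $x_{k+1}=x_k+s_k$, and update $B_k$ to $B_{k+1}$.

Steps satisfying (1.3) are called *admissible*, and a sequence generated in this way is a *run*. For symmetric updates $B_0$ is taken symmetric. Put $e_k=x_k-x^*$.

The method is *locally convergent* if for each $\eta>0$ there is an $\varepsilon>0$ with the following property. Every run with $\|e_0\|_*\le\varepsilon$ and $\|B_0-B_*\|\le\varepsilon$ is well defined, has nonsingular matrices $B_k$, satisfies $\|e_k\|_*\le\eta$ for all $k$, and converges to $x^*$.

Eisenstat and Steihaug [7, Theorem 2.2] proved local convergence for updates of bounded deterioration, assuming (1.2) and $\theta_k\le\theta<(1-r^*)/(1+r^*)$. We weaken the condition on the forcing sequence until it becomes necessary. Take $B_*=F'(x^*)$ and $0\le\theta_k\le1$, and let

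$$S_k=\sum_{j<k}(1-\theta_j).$$

Under (1.2), updates of bounded deterioration are locally convergent if $\liminf S_k/k>0$. Least change secant updates are locally convergent if

$$\liminf_{k\to\infty}S_k/\sqrt k>0. \tag{1.4}$$

If $\inf\theta_k>0$, neither condition can be weakened. For example, let $1-\theta_k=\frac12(k+1)^{-\nu}$. The inexact Broyden and BFGS methods are then locally convergent for $\nu\le1/2$. For $1/2<\nu\le1$ they can diverge on a linear problem on which the inexact Newton method converges.

Section 2 contains the general convergence theorem, and a second theorem for steps that do not overshoot the linear model. Section 3 applies them to fixed scale least change updates. Section 4 treats rescaled updates and the Broyden class. Section 5 proves that the conditions are necessary and states the resulting characterizations.

## 2. Local convergence

Along a sequence of iterates put

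$$m_k=\omega(\max\{\|e_k\|_*,\|e_{k+1}\|_*\}),\qquad \gamma_k=\frac{\|(B_k-B_*)s_k\|}{\|s_k\|},$$

with $\gamma_k=0$ if $s_k=0$. Let $|\cdot|_p$ denote the $\ell^p$ norm of a sequence. We use $p=1$ and $p=2$, with conjugate exponents $p'=\infty$ and $p'=2$.

**Definition 2.1:** Put $b_k=\|B_0-B_*\|+|(m_j)_{j<k}|_p$. An update has *deterioration of order $p$* if there are constants $K\ge1$ and $\bar b>0$ with the following property. Whenever $x_0,\dots,x_k\in D$, $\max_{j\le k}\|e_j\|_*\le\bar b$ and $b_k\le\bar b$, the matrices $B_1,\dots,B_k$ are defined and

$$\|B_k-B_*\|\le Kb_k,\qquad |(\gamma_j)_{j<k}|_{p'}\le Kb_k. \tag{2.1}$$

We take $\bar b$ to be at most the radius of $D$.

The updates of bounded deterioration in [7] are defined near $(x^*,x^*,B_*)$. For some $\alpha\ge0$ and some norms $\|\cdot\|_{M_k}$, of which the first is fixed, they satisfy

$$\|B_{k+1}-B_*\|_{M_{k+1}}\le(1+\alpha m_k)\|B_k-B_*\|_{M_k}+\alpha m_k,\qquad \|\cdot\|_{M_k}\le(1+\alpha m_k)\|\cdot\|_{M_{k+1}}.$$

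**Lemma 2.2:** An update of bounded deterioration has deterioration of order 1.

**Proof:** Let $\rho_j=\|B_j-B_*\|_{M_j}$. Then $1+\rho_{j+1}\le(1+\alpha m_j)(1+\rho_j)$. Hence, for $j\le k$,

$$\|B_j-B_*\|_{M_0}\le e^{\alpha b_k}\rho_j\le e^{\alpha b_k}\left[(1+\rho_0)e^{\alpha b_k}-1\right].$$

For $b_k\le1$ the right side is at most a constant times $b_k$. If $\bar b$ is small, induction on $j$ keeps $B_j$ in the domain of the update. Since $\gamma_j\le\|B_j-B_*\|$, (2.1) follows. Q.E.D.

Let $\mu=\|B_*^{-1}\|$, so that $\|y\|\le\mu\|y\|_*$.

**Lemma 2.3:** Let $x_k\in D$, $\theta_k\le\bar\theta$ and $\|B_k-B_*\|\le1/(2\mu)$. Then $\|B_k^{-1}\|\le2\mu$, and every admissible step satisfies

$$\|e_{k+1}\|_*\le\left[r^*+(1+r^*)\theta_k+C_0\big(\gamma_k+\omega(\|e_k\|_*)\big)\right]\|e_k\|_*,$$

where $C_0$ depends only on $\mu$, $r^*$ and $\bar\theta$.

**Proof:** The bound on $B_k^{-1}$ is the Banach perturbation lemma. Write $F(x_k)=F'(x^*)e_k+z_k$. The mean value inequality gives $\|z_k\|\le\mu\,\omega(\|e_k\|_*)\|e_k\|_*$. Therefore

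$$\|F(x_k)\|\le\big(1+r^*+\mu\,\omega(\|e_k\|_*)\big)\|e_k\|_*,\qquad \|s_k\|\le2\mu(1+\bar\theta)\|F(x_k)\|.$$

Now take norms in the identity

$$B_*e_{k+1}=(I-F'(x^*)B_*^{-1})B_*e_k-z_k+r_k-(B_k-B_*)s_k,$$

and use (1.3) and $\omega\le1$. Q.E.D.

Choose numbers $q_k$ with

$$q_k\ge r^*+(1+r^*)\theta_k,\qquad 0<\inf_kq_k\le\sup_kq_k<\infty,$$

and put

$$\underline q=\min\{1,\inf_kq_k\},\qquad \Lambda_k=-\sum_{j<k}\log q_j.$$

Individual $q_k$ may exceed one. We shall use two conditions:

$$\liminf_{k\to\infty}\Lambda_k/k^{1/p}>0, \tag{2.2}$$

$$\sum_{k=0}^\infty\omega\big(e^{-\kappa\Lambda_k}\big)^p<\infty\quad\text{for some }\kappa\in(0,1). \tag{2.3}$$

**Theorem 2.4:** Let the update have deterioration of order $p$, and assume (2.2) and (2.3). Then the method is locally convergent. Moreover, given $\eta>0$, there is an $\varepsilon>0$ such that every run with $\|e_0\|_*\le\varepsilon$ and $\|B_0-B_*\|\le\varepsilon$ satisfies $\|B_k-B_*\|\le\eta$, $\|B_k^{-1}\|\le2\mu$,

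$$\|e_k\|_*\le\exp\big(-\Lambda_k+\eta k^{1/p}\big)\|e_0\|_*, \tag{2.4}$$

and

$$\|e_{k+1}\|_*\le\left[r^*+(1+r^*)\theta_k+\zeta_k\right]\|e_k\|_* \tag{2.5}$$

for a nonnegative sequence $\zeta$ with $|\zeta|_{p'}\le\eta$.

**Proof:** Decreasing $\eta$ strengthens the assertions. By (2.2) we may therefore assume that $\eta\le1/(2\mu)$ and that

$$A=\sup_{k\ge0}\exp\big(\eta k^{1/p}-(1-\kappa)\Lambda_k\big)<\infty.$$

Note that $A\ge1$. Put

$$\delta_k=A\varepsilon e^{-\kappa\Lambda_k},\qquad b=\varepsilon+2\,|(\omega(\delta_k))_{k\ge0}|_p.$$

Since $\Lambda_k\to\infty$, we have $\delta_k\to0$ as $k\to\infty$, and $\sup_k\delta_k\to0$ as $\varepsilon\to0$. By (2.3) and dominated convergence, $b\to0$ as $\varepsilon\to0$. Choose $\varepsilon$ so that

$$\sup_k\delta_k\le\min\{\bar b,\eta\},\qquad b\le\bar b,\qquad Kb\le\eta,\qquad C_0(2K+1)b\le\eta\underline q.$$

We show by induction that $\|e_k\|_*\le\delta_k$. This holds for $k=0$. Suppose it holds for $x_0,\dots,x_k$. Then $m_j\le\omega(\delta_j)+\omega(\delta_{j+1})$ for $j<k$, so $b_k\le b$. By (2.1), $B_k$ is defined and $\|B_k-B_*\|\le Kb\le\eta$. In particular $B_k$ is nonsingular, and admissible steps exist.

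Any such step has $\gamma_k\le Kb$, so $|(\gamma_j)_{j\le k}|_{p'}\le2Kb$. Let $\zeta_j=C_0(\gamma_j+\omega(\delta_j))$. Since $p\le p'$,

$$|(\zeta_j)_{j\le k}|_{p'}\le C_0(2K+1)b\le\eta\underline q.$$

Lemma 2.3 gives (2.5) for all indices up to $k$. By Hölder's inequality,

$$\|e_{k+1}\|_*\le\|e_0\|_*\prod_{j\le k}q_j\Big(1+\frac{\zeta_j}{\underline q}\Big)\le\|e_0\|_*\exp\big(-\Lambda_{k+1}+\eta(k+1)^{1/p}\big)\le\delta_{k+1}.$$

This completes the induction and proves (2.4). Q.E.D.

Condition (2.3) can often be written as an integral. For $c>0$ and $0<\lambda\le1$, the integral test and the substitution $\delta=\exp(-cu^\lambda)$ show that

$$\sum_k\omega\big(e^{-ck^\lambda}\big)^p<\infty\iff\int_0^{1/2}\frac{\omega(\delta)^p}{\delta}\Big(\log\frac1\delta\Big)^{1/\lambda-1}d\delta<\infty. \tag{2.6}$$

The right side does not involve $c$.

For $p=2$, condition (2.2) can be traced to steps that overshoot the linear model. In the Euclidean norm, we say that a step *does not overshoot* if

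$$r_k^TB_ks_k\le0. \tag{2.7}$$

This holds with equality when $s_k$ minimizes the residual over a subspace, as in GMRES or MINRES started from zero. It also holds for damped steps $s_k=-\lambda B_k^{-1}F(x_k)$ with $0\le\lambda\le1$.

**Theorem 2.5:** Let the norm be Euclidean, let $B_*=F'(x^*)$, and let the update have deterioration of order 2. Assume $q_k\le1$, $\Lambda_k\to\infty$, and (2.3) with $p=2$. Then the method restricted to steps satisfying (2.7) is locally convergent, and for small $\varepsilon$

$$\|F(x_k)\|\le2e^{-\kappa\Lambda_k}\|F(x_0)\|. \tag{2.8}$$

**Proof:** Decrease $\bar b$ so that $\mu\,\omega(\bar b)\le1/2$. Then

$$\tfrac12\|x-x^*\|_*\le\|F(x)\|\le2\|x-x^*\|_*\quad\text{for }\|x-x^*\|_*\le\bar b.$$

Put $\delta_k=16\varepsilon e^{-\kappa\Lambda_k}$, which is nonincreasing, and $b=\varepsilon+|(\omega(\delta_k))|_2$. As before, $b\to0$ with $\varepsilon$. Take $\varepsilon$ so small that $\delta_0\le\bar b$, $b\le\bar b$ and $Kb\le1/(2\mu)$.

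Suppose that (2.8) and $\|e_j\|_*\le\delta_j/2$ hold for the indices $j\le k$. Then $\|F(x_k)\|\le\delta_k/4$ and $b_k\le b$. Hence $\|B_k-B_*\|\le1/(2\mu)$, which gives $\|s_k\|_*\le2\|B_ks_k\|$.

Write $\|r_k\|=\tau_k\|F(x_k)\|$ with $0\le\tau_k\le q_k$. By (2.7),

$$\|B_ks_k\|^2\le(1-\tau_k^2)\|F(x_k)\|^2.$$

It follows that $\|e_{k+1}\|_*\le\delta_k$. So $b_{k+1}\le b$, and $|(\gamma_j)_{j\le k}|_2\le Kb$. With $\zeta_k=3\mu(\gamma_k+m_k)$, the mean value inequality gives

$$\|F(x_{k+1})-r_k\|\le(\gamma_k+m_k)\|s_k\|\le\zeta_k\sqrt{1-\tau_k}\,\|F(x_k)\|.$$

Let $c=(1-\kappa)\underline q$. We use the inequality

$$1-z^\lambda\ge\lambda(1-z)\qquad(0\le z\le1,\ 0<\lambda\le1). \tag{2.9}$$

It gives $q_k^\kappa-q_k=q_k^\kappa(1-q_k^{1-\kappa})\ge c(1-q_k)$. Therefore

$$\tau_k+\zeta_k\sqrt{1-\tau_k}\le\tau_k+c(1-\tau_k)+\frac{\zeta_k^2}{4c}\le q_k^\kappa\Big(1+\frac{\zeta_k^2}{4c\underline q}\Big).$$

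The same estimate holds at the earlier steps, and $|(\zeta_j)_{j\le k}|_2\le3\mu(K+1)b$. For small $\varepsilon$, independently of $k$, the product of the factors in parentheses is at most 2. This proves (2.8) at index $k+1$, and then $\|e_{k+1}\|_*\le2\|F(x_{k+1})\|\le\delta_{k+1}/2$. Q.E.D.

Theorem 2.2 of Eisenstat and Steihaug [7] is the case $p=1$ of Theorem 2.4 with constant $q_k<1$. In that case (2.2) holds, (2.3) is the Dini condition by (2.6), and (2.5) is their Q-linear estimate. As shown in [7], that case contains the local convergence theorems of Broyden, Dennis and Moré [2], Dennis and Walker [6], and Steihaug [14].

For inexact Newton methods, the local theorem of Dembo, Eisenstat and Steihaug [4] also assumes $\sup\theta_k<1$. The condition $\sum(1-\theta_k)=\infty$ appears in the global theory of Eisenstat and Walker [8], where the Jacobian is exact and a decrease of $\|F\|$ is enforced. No decrease is enforced here.

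## 3. Applications: Fixed Scale Least Change Updates

From now on $B_*=F'(x^*)$. Let $\mathbf A$ be a subspace of $\mathbf R^{n\times n}$, such as the symmetric matrices or those with a given sparsity pattern. In this section and the next we assume

A.4: $F'$ is continuous in $\Omega$ and takes its values in $\mathbf A$.

If $s_k=0$ the matrix is left unchanged. Otherwise put

$$y_k=F(x_{k+1})-F(x_k),\qquad \mathbf V_k=\{X\in\mathbf A:Xs_k=y_k\},\qquad \mathbf N_k=\{X\in\mathbf A:Xs_k=0\}.$$

For iterates in $D$, the matrix $J_k=\int_0^1F'(x_k+\tau s_k)\,d\tau$ lies in $\mathbf V_k$ and satisfies $\|J_k-B_*\|\le m_k$.

Let $\|\cdot\|_M$ be a fixed matrix norm that comes from an inner product. Let $\hat B_k$ be the point of $\mathbf V_k$ nearest to $B_k$ in this norm, and let $d_k=\|\hat B_k-B_k\|_M$. The fixed scale least change update is $B_{k+1}=\hat B_k$. With the Frobenius norm this gives Broyden's first update, the Powell symmetric Broyden (PSB) update, and their sparse versions [5].

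We allow a second order departure from $\hat B_k$:

$$\|B_{k+1}-\hat B_k\|_M\le Ld_k(d_k+m_k). \tag{3.1}$$

**Lemma 3.1:** Suppose that, for some constant $L$, the update is defined and satisfies (3.1) whenever $x_k,x_{k+1}$ are near $x^*$ and $B_k$ is near $B_*$. Then it has deterioration of order 2.

**Proof:** Increase $L$ so that $L\ge1$ and $\|\cdot\|_M\le L\|\cdot\|$. Let $P$ be the orthogonal projector onto $\mathbf N_k$, and let $P^\perp$ be its complement. Put

$$E=B_k-B_*,\qquad \rho_k=\|E\|_M,\qquad \pi_k=\|P^\perp E\|_M.$$

Since $(PE)s_k=0$, we have $\gamma_k\le C\pi_k$ for a fixed constant $C$. Since $\mathbf V_k=J_k+\mathbf N_k$,

$$\hat B_k-B_*=PE+P^\perp(J_k-B_*).$$

The two terms are orthogonal. Hence $\hat\rho=\|\hat B_k-B_*\|_M$ and $d_k$ satisfy

$$\hat\rho^2\le\rho_k^2-\pi_k^2+L^2m_k^2,\qquad d_k\le\pi_k+Lm_k.$$

By (3.1), $\Delta=\|B_{k+1}-\hat B_k\|_M\le2L\pi_k^2+8L^3m_k^2$. If $\rho_k$ and $m_k$ are below a fixed threshold, then $2\hat\rho+\Delta\le1/(4L)$, and

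$$\rho_{k+1}^2\le\hat\rho^2+\Delta(2\hat\rho+\Delta)\le\rho_k^2-\tfrac12\pi_k^2+3L^2m_k^2.$$

For a zero step this holds with $\pi_k=0$. Summing, we obtain

$$\rho_k^2+\tfrac12\sum_{j<k}\pi_j^2\le\rho_0^2+3L^2\sum_{j<k}m_j^2\le3L^2b_k^2.$$

If $\bar b$ is small, this bound keeps every $\rho_j$ below the threshold, by induction. Thus (2.1) holds. Q.E.D.

**Theorem 3.2:** Let the update be as in Lemma 3.1, for instance a fixed scale least change update. Let $0\le\theta_k\le1$.

(a) If the Dini condition (1.2) holds and $\liminf S_k/\sqrt k>0$, the method is locally convergent.

(b) If $\int_0^{1/2}\omega(\delta)^2\,d\delta/\delta<\infty$ and $\liminf S_k/k>0$, the method is locally convergent. If also $\theta_k\to0$, the convergence is Q-superlinear.

**Proof:** Apply Theorem 2.4 with $p=2$ and $q_k=\max\{\theta_k,1/2\}$. Then $\Lambda_k\ge S_k/2$, so (2.2) holds in both cases.

In case (a), the monotonicity of $\omega$ gives

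$$\omega(\delta)\log\frac1{2\delta}\le\int_\delta^{1/2}\frac{\omega(t)}t\,dt.$$

So $\omega(\delta)\log(1/\delta)$ is bounded on $(0,1/2]$, and a second use of (1.2) gives

$$\int_0^{1/2}\frac{\omega(\delta)^2}\delta\log\frac1\delta\,d\delta<\infty.$$

This implies (2.3), by (2.6) with $\lambda=1/2$.

In case (b), use (2.6) with $\lambda=1$. The last assertion follows from (2.5), since $r^*=0$ and $\zeta\in\ell^2$. Q.E.D.

Part (a) needs no more smoothness than [7] does, and part (b) contains the convergence assertions of [7, Theorem 4.4].

The square summability of the $\gamma_k$ is classical [2, 7]. For exact steps and Lipschitz derivatives, estimates of this type lead to the rates $(C/\sqrt k)^k$ of Rodomanov and Nesterov [13], Jin and Mokhtari [10], and Lin, Ye and Zhang [11]. We use the same estimate to control forcing terms near one. Martínez [12] combines least change updates with inexact Newton methods in a different way, using them to generate the inner iteration.

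## 4. Applications: Rescaled Updates and the Broyden Class

Now let $F=\nabla f$, let $H_*=F'(x^*)$ be positive definite, and let $\mathbf A$ consist of symmetric matrices. For positive definite $W$ put

$$\langle X,Y\rangle_W=\operatorname{tr}(W^{-1}XW^{-1}Y^T),$$

and take $M=H_*$. The rescaled updates of [7, Section 5] choose $B_{k+1}$ as the point of $\mathbf V_k$ nearest to $B_k$ in the norm $\|\cdot\|_W$, where $W=J_k$ or $W=F'(x_{k+1})$.

If $W=J_k$ and $\mathbf A$ is the space of all symmetric matrices, this is the DFP update [5]. The Broyden class is

$$B_{k+1}=B_{k+1}^{\rm DFP}-\xi_k(s_k^TB_ks_k)v_kv_k^T,\qquad v_k=\frac{y_k}{y_k^Ts_k}-\frac{B_ks_k}{s_k^TB_ks_k}.$$

The choice $\xi_k=1$ is the BFGS update.

**Theorem 4.1:** The rescaled updates, and the Broyden class with bounded $\xi_k$, satisfy the hypothesis of Lemma 3.1. Hence Theorems 2.4, 2.5 and 3.2 apply to them with $p=2$.

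**Proof:** For a rescaled update, $\|W-H_*\|\le m_k$. So for small $m_k$,

$$|\langle X,Y\rangle_W-\langle X,Y\rangle_M|\le Cm_k\|X\|_M\|Y\|_M.$$

The matrix $X=B_{k+1}-\hat B_k$ lies in $\mathbf N_k$. The two minimizing properties give

$$\langle B_{k+1}-B_k,X\rangle_W=0=\langle\hat B_k-B_k,X\rangle_M.$$

Therefore

$$\tfrac12\|X\|_M^2\le\|X\|_W^2=-\langle\hat B_k-B_k,X\rangle_W\le Cm_kd_k\|X\|_M,$$

which implies (3.1).

For the Broyden class, write

$$v_k=\frac{y_k-B_ks_k}{y_k^Ts_k}-\frac{s_k^T(y_k-B_ks_k)}{(y_k^Ts_k)(s_k^TB_ks_k)}\,B_ks_k.$$

Here $y_k-B_ks_k=(\hat B_k-B_k)s_k$, and both $J_k$ and $B_k$ are near $H_*$. Thus $\|v_k\|\le Cd_k/\|s_k\|$. So $B_{k+1}$ differs from the DFP update by $O(d_k^2)$, and (3.1) holds. Q.E.D.

The integral in Theorem 3.2(b) was used by An [1] as a sufficient condition for superlinear convergence of a BFGS scheme for difference-of-convex problems. That scheme has a line search and solves its linear systems exactly.

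## 5. Characterization of Local Convergence

In this section the norm is Euclidean, and

$$0<\underline\theta\le\theta_k\le1,\qquad \Lambda_k=-\sum_{j<k}\log\theta_j.$$

Then $S_k\le\Lambda_k\le S_k/\underline\theta$. We write $u_1,u_2$ for the coordinate vectors of $\mathbf R^2$. As in other counterexamples for quasi-Newton methods, such as that of Dai [3], we prescribe the iterates first and then verify that the method can generate them.

We begin with the linear problem

$$F(x)=Hx,\qquad H=\begin{pmatrix}2&1\\1&2\end{pmatrix}. \tag{5.1}$$

**Lemma 5.1:** Use Broyden's update, PSB, DFP or BFGS on (5.1), with $B_0=H+aHu_2u_2^TH$ and $a>0$. Let the iterates be any sequence with $y_k=\lambda_k(1,\phi_k)^T$ and $\lambda_k\ne0$, and put $\phi_{-1}=0$. There is an $\varepsilon_0>0$ such that, if $a\le\varepsilon_0$ and $|\phi|_2\le\varepsilon_0$, then

$$(B_k-H)H^{-1}=g_k\,(-\phi_{k-1},1),\qquad \|g_k-a(1,2)^T\|\le a/2$$

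for all $k$ and some column vectors $g_k$.

**Proof:** Let $\|\cdot\|_M$ be the Frobenius norm for Broyden's update and PSB, and the norm with weight $H$ for DFP and BFGS. Since $F$ is linear, (3.1) holds with $m_k=0$ wherever the iterates lie, provided $B_k$ is near $H$.

Put $w_k=H(-\phi_{k-1},1)^T$, so that $w_{k+1}^Ts_k=0$. Let $Z_k$ be the positive multiple of $w_0w_k^T$ (for Broyden's update) or of $w_kw_k^T$ (for the others) with $\|Z_k\|_M=1$. We show by induction that $B_k-H=\alpha_kZ_k$ for scalars $\alpha_k$. This is true for $k=0$.

The matrix $\hat B_k-H$ is the orthogonal projection of $B_k-H$ onto $\mathbf N_k$. In the symmetric cases $\mathbf N_k$ is the line spanned by $Z_{k+1}$, and it contains $B_{k+1}-H$ by the secant equation. For Broyden's update,

$$B_{k+1}-H=\hat B_k-H=\alpha_kZ_k\Big(I-\frac{s_ks_k^T}{s_k^Ts_k}\Big),$$

and this again lies on the line spanned by $Z_{k+1}$. In every case, therefore, $B_{k+1}-H=\alpha_{k+1}Z_{k+1}$, and

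$$\hat B_k-H=\alpha_k\langle Z_k,Z_{k+1}\rangle_MZ_{k+1},\qquad d_k\le|\alpha_k|\,\|Z_{k+1}-Z_k\|_M.$$

Now $\langle Z_k,Z_{k+1}\rangle_M=1-\frac12\|Z_{k+1}-Z_k\|_M^2$, and $Z_k$ is a smooth function of $\phi_{k-1}$. So, as long as $|\alpha_k|$ is small, (3.1) gives

$$|\alpha_{k+1}-\alpha_k|\le C|\alpha_k|(\phi_k-\phi_{k-1})^2.$$

It follows that $\alpha_k/\alpha_0\to1$ and $Z_k\to Z_0$ as $|\phi|_2\to0$, uniformly in $k$ and in small $a$. The vector $g_k=\alpha_kZ_kH^{-1}u_2$ has the required properties, since $g_0=a(1,2)^T$. Q.E.D.

**Theorem 5.2:** Assume $\liminf S_k/\sqrt k=0$, and use Broyden's update, PSB, DFP or BFGS on (5.1). For every $\varepsilon>0$ there is a run with $\|x_0\|\le\varepsilon$ and $\sup_k\|B_k-H\|\le\varepsilon$ whose iterates are unbounded.

**Proof:** Replacing $\theta_k$ by $(1-2^{-k-1})\theta_k$ makes (1.3) more restrictive and changes $S_k$ by a bounded amount. So, after halving $\underline\theta$, we may assume $\theta_k<1$.

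Fix a small $a>0$, and take $B_0$ as in Lemma 5.1. Let $\beta_i\ge0$ be a sequence with $|\beta|_2\le\eta$, where $\eta$ is small. We prescribe $F(x_k)=(t_k,z_k)^T$, starting from a small $t_0\ne0$, by

$$t_{2i+1}=\theta_{2i}^2\,t_{2i},\qquad t_{2i+2}=-T_i\,t_{2i+1},\qquad T_i=\theta_{2i+1}\Big(1+\frac{a\beta_i}4\Big),$$

$$z_{2i}=0,\qquad z_{2i+1}=\beta_i(t_{2i+1}-t_{2i}).$$

Then $\lambda_k=t_{k+1}-t_k\ne0$. The numbers $\lambda_{2i}$ and $\lambda_{2i+1}$ have the same sign, and $\lambda_{2i}/\lambda_{2i+1}\le\underline\theta^{-2}$. Hence

$$\phi_{2i}=\beta_i,\qquad -\beta_i/\underline\theta^2\le\phi_{2i+1}\le0.$$

Thus Lemma 5.1 applies for small $\eta$. It gives $\|B_k-H\|=O(a)$, $u_1^Tg_k\ge a/2$ and $\|g_k\|\le3a$. The residual is

$$r_k=F(x_{k+1})+\lambda_k(\phi_k-\phi_{k-1})g_k.$$

Since $\|F(x_k)\|\ge|t_k|$, the steps are admissible if $\|r_k\|\le\theta_k|t_k|$.

Let $k=2i$. For small $\eta$ we have $\beta_i+3a|\phi_k-\phi_{k-1}|\le\underline\theta/2$, and therefore

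$$\|r_k\|/|t_k|\le\theta_k^2+(1-\theta_k^2)\,\underline\theta/2\le\theta_k.$$

Let $k=2i+1$. Then $r_k/t_k=-T_iu_1+hg_k$, where $h=(1+T_i)(\beta_i-\phi_k)\ge\beta_i$. For small $\eta$ we have $18ah\le\underline\theta\le T_i$, so

$$\|r_k\|^2/t_k^2\le T_i^2-T_iah+9a^2h^2\le(T_i-ah/4)^2.$$

Also $0\le T_i-ah/4\le T_i-a\beta_i/4\le\theta_k$. Thus every step is admissible.

It remains to choose $\beta$. Since $\log(1+t)\ge t/2$ on $[0,1]$,

$$\log|t_{2i}/t_0|\ge-2\Lambda_{2i}+\frac a8\sum_{j<i}\beta_j. \tag{5.2}$$

The sequence $\Lambda_k$ is increasing and $\liminf\Lambda_k/\sqrt k=0$. So for $l=1,2,\dots$ there are integers $i_l\ge16^l$ with $\Lambda_{2i_l}\le4^{-l}\sqrt{i_l}$. Put

$$\beta_j=\eta\sum_{l:\ i_l>j}2^{-l}\,i_l^{-1/2}.$$

The triangle inequality gives $|\beta|_2\le\eta$. At $i=i_l$ the right side of (5.2) is at least

$$\big(a\eta/8-2^{1-l}\big)\,2^{-l}\sqrt{i_l},$$

which tends to infinity. Q.E.D.

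Next we show that the series condition (2.3) is needed, even for steps that do not overshoot. By a *modulus* we mean a nondecreasing function $\omega_0$ with $\omega_0(\delta)>0$ for $\delta>0$ and $\omega_0(\delta)\to0$ as $\delta\to0$.

**Theorem 5.3:** Use Broyden's update or PSB. Let $\theta_k<1$, and let $\omega_0$ be a modulus with

$$\sum_k\omega_0\big(e^{-\kappa_0\Lambda_k}\big)^2=\infty\quad\text{for some }\kappa_0>1.$$

Then there is a strongly convex $f\in C^2(\mathbf R^2)$ such that $F=\nabla f$ has the following properties.

(i) $F(0)=0$, $F'(0)=I$, and $\|F'(x)-I\|\le\omega_0(\|x\|)$ for $x\ne0$.

(ii) From points arbitrarily near $0$, and with $B_0=I$, there are runs satisfying (2.7) that reach a singular matrix $B_N$. At that iteration the admissible steps satisfying (2.7) form an unbounded set.

**Proof:** The idea is to make $F$ agree, at the iterates only, with the reflection $R=\operatorname{diag}(1,-1)$.

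Fix $\kappa\in(1,\kappa_0)$. Let $\psi$ be a smooth function supported in the disc of radius $1/2$, with $\nabla\psi(0)=u_2$. Put $C_\psi=\max\|\nabla^2\psi\|$, and choose $c>0$ with

$$4cC_\psi\le1,\qquad 5c\le\min\{\underline\theta(\kappa-1)/\kappa,\ \underline\theta^\kappa/2\}.$$

*The iterates.* For $0<\tau\le1$ put

$$t_k=\tau e^{-\kappa\Lambda_k},\qquad \ell_k=t_k-t_{k+1},$$

$$\varrho_i=\min\{\ell_{2i},\ell_{2i+1}\},\qquad \sigma_i=\min\Big\{c,\ \frac{\omega_0(t_{2i+2})}{2C_\psi}\Big\}.$$

Either $t_k$ is bounded away from zero, or $t_k\ge e^{-\kappa_0\Lambda_k}$ for large $k$. In both cases $\sum\omega_0(t_k)^2=\infty$. The terms are nonincreasing, so $\sum\sigma_i^2=\infty$.

For a parameter $\chi\in[0,1]$ let

$$x_k=(t_k,h_k)^T,\qquad h_{2i}=0,\qquad h_{2i+1}=\chi\sigma_i\varrho_i.$$

Then $s_k=-\ell_k(1,\phi_k)^T$, where

$$\phi_{2i}\le0\le\phi_{2i+1},\qquad \max\{|\phi_{2i}|,|\phi_{2i+1}|\}=\chi\sigma_i\le c.$$

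*The matrices.* Generate $B_k$ from $B_0=I$ using $y_k=Rs_k$. Put $G_k=B_k-R$ and $P_k=I-s_ks_k^T/s_k^Ts_k$. Then $G_0=2u_2u_2^T$, and

$$G_{k+1}=G_kP_k\ \text{ (Broyden)},\qquad G_{k+1}=P_kG_kP_k\ \text{ (PSB)}.$$

In both cases $\|G_{k+1}\|\le\|G_kP_k\|\le\|G_k\|$ and $G_{k+1}=G_{k+1}P_k$. The angle between $s_{2i}$ and $s_{2i+1}$ lies between $\arctan(\chi\sigma_i)$ and $\pi/2$. Hence

$$\|G_{2i+2}\|\le\|G_{2i}\|\,\|P_{2i}P_{2i+1}\|\le\|G_{2i}\|\,(1+\chi^2\sigma_i^2)^{-1/2}.$$

For $\chi=1$ it follows that $B_k\to R$, so $\det B_N<0$ for some even $N$. For $\chi=0$ we have $B_N=I$. By continuity we can fix $\chi$ so that $\det B_N=0$.

*The residuals.* Let $r_k=Rx_k+B_ks_k=Rx_{k+1}+G_ks_k$. With $\phi_{-1}=0$ we have $G_k(1,\phi_{k-1})^T=0$, so

$$\|G_ks_k\|\le2\ell_k|\phi_k-\phi_{k-1}|\le4c\ell_k.$$

Also $|h_{k+1}|\le c\ell_k$. Therefore

$$\|r_k-t_{k+1}u_1\|\le5c\ell_k,\qquad \|B_ks_k+\ell_ku_1\|\le5c\ell_k. \tag{5.3}$$

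By (2.9) with $z=\theta_k^\kappa$ and $\lambda=(\kappa-1)/\kappa$,

$$\|r_k\|\le t_k\big[\theta_k^\kappa+5c(1-\theta_k^\kappa)\big]\le\theta_kt_k\le\theta_k\|Rx_k\|.$$

Moreover $5c\ell_k\le\frac12\min\{t_{k+1},\ell_k\}$. So (5.3) places $r_k$ within $30^\circ$ of $u_1$, and $B_ks_k$ within $30^\circ$ of $-u_1$. This gives (2.7).

*The function.* Put

$$f_\tau(x)=-2\sum_{2i<N}h_{2i+1}\,\varrho_i\,\psi\Big(\frac{x-x_{2i+1}}{\varrho_i}\Big).$$

The $i$-th term is supported in the strip where the first coordinate lies strictly between $t_{2i+2}$ and $t_{2i}$. These strips are disjoint. Hence

$$x_k+\nabla f_\tau(x_k)=Rx_k\qquad(k\le N).$$

On the $i$-th strip,

$$\|\nabla^2f_\tau(x)\|\le2C_\psi\sigma_i\le\min\{1/2,\ \omega_0(\|x\|)\}.$$

Carry out this construction for $\tau_1=1$, and then for $\tau_2,\tau_3,\dots$, where $\tau_{l+1}$ is half the number $t_N$ obtained from $\tau_l$. The functions $f_{\tau_l}$ have disjoint supports, and their $C^2$ norms tend to zero. So

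$$f(x)=\tfrac12\|x\|^2+\sum_lf_{\tau_l}(x)$$

is $C^2$ and strongly convex, and it satisfies (i).

For each $l$, the points $x_0,\dots,x_N$ form a run for $F=\nabla f$ starting at $(\tau_l,0)^T$, and $B_N$ is singular. The step $s_N$ satisfies (1.3) and (2.7), since these involve only $B_N$ and $F(x_N)$. So does $s_N$ plus any null vector of $B_N$. Q.E.D.

We can now state the characterizations. A *problem* is a map satisfying A.1 to A.3. In parts (b) and (c) it must also satisfy A.4, have symmetric Jacobians for PSB, and be as in Section 4 for DFP and BFGS.

**Theorem 5.4:** Let $B_*=F'(x^*)$, $\inf\theta_k>0$ and $\theta_k\le1$.

(a) Every update of bounded deterioration is locally convergent on every problem satisfying (1.2) if and only if $\liminf S_k/k>0$.

(b) Fix any one of the Broyden, PSB, DFP and BFGS updates. The method is locally convergent on every problem satisfying (1.2) if and only if $\liminf S_k/\sqrt k>0$.

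(c) Fix Broyden's update or PSB, and a modulus $\omega_0$. Let $\theta_k=1-c(k+1)^{-\nu}$ with $0<c<1$ and $0\le\nu<1$. The method is locally convergent on every problem with $\omega\le\omega_0$ if and only if $\nu\le1/2$ and

$$\int_0^{1/2}\frac{\omega_0(\delta)^2}\delta\Big(\log\frac1\delta\Big)^{\nu/(1-\nu)}d\delta<\infty. \tag{5.4}$$

If the steps are required to satisfy (2.7), then (5.4) alone is necessary and sufficient.

**Proof:** (a) Sufficiency follows from Lemma 2.2, Theorem 2.4 with $q_k=\theta_k$, and (2.6).

For necessity, take $n=1$ and $F(x)=x$. Use the constant update $B_k=1-a$ with small $a>0$, which is of bounded deterioration. Choosing $r_k=-\theta_kx_k$ gives

$$|x_{k+1}|=\frac{\theta_k+a}{1-a}\,|x_k|\ge(1+a)\theta_k|x_k|.$$

So $|x_k|\ge(1+a)^ke^{-\Lambda_k}|x_0|$. For $x_0\ne0$ this is unbounded if $\liminf S_k/k=0$.

(b) Combine Theorems 3.2(a), 4.1 and 5.2.

(c) Here $S_k$ and $\Lambda_k$ lie between positive multiples of $k^{1-\nu}$. By (2.6), for each $\kappa>0$ the series $\sum\omega_0(e^{-\kappa\Lambda_k})^2$ converges exactly when (5.4) holds. Sufficiency follows from Lemma 3.1 and Theorems 2.4 and 2.5, with $q_k=\theta_k$. The necessity of (5.4) is Theorem 5.3. For unrestricted steps, the necessity of $\nu\le1/2$ is Theorem 5.2. Q.E.D.

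The assumption $\inf\theta_k>0$ is used only for necessity. It cannot simply be omitted from Theorem 5.2, because Broyden's method with exact steps solves a nonsingular linear system in at most $2n$ iterations (Gay [9]).

Two questions are left open. Theorem 5.3 is not proved for DFP or BFGS. For general forcing sequences, we do not decide the borderline case in which the series in (2.3) diverges for every $\kappa<1$ and converges for every $\kappa>1$.
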